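\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{condition}[proposition]{Condition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{The graph limit of irreversible Langevin samplers for ill-conditioned log-concave targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that the irreversible drift of a Langevin sampler is tangent to the level sets of the potential and that its intensity grows. If the fast motion mixes each level set, which in dimension $d\geq3$ we ensure by a tangential noise, the asymptotic variance tends to that of a diffusion on a graph. We ask how much of the ill-conditioning of the target survives in this limit. We consider smooth, uniformly convex potentials on $\R^d$ with bounded Hessian and a prescribed covariance matrix, whose inverse has eigenvalues $q_1\geq\dots\geq q_d$. The infimum over these potentials of the spectral gap of the graph diffusion is, up to a universal factor,
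\[
\min_{1\leq m\leq d}\ \frac1d\Big[\frac1m\Big(\sum_{i\leq m}q_i^{1/3}\Big)^3+m\sum_{i>m}q_i\Big].
\]
The term $m=1$ is the arithmetic mean of the $q_i$, the rate known for Gaussian targets. It controls the limiting variance of every observable whose normalized square has bounded entropy. For general observables it can be too optimistic by a factor of order $d$, and the best power mean that bounds the gap from below is the one of order $1/2$. The lower bounds on the variance hold for every smooth divergence-free drift tangent to the level sets, at every intensity.
\end{abstract}

\maketitle

\section{Introduction}

A basic task in simulation is to compute the mean $\bar f=\int f\,d\pi$ of an observable under a Gibbs measure
\[
\pi(dx)=Z^{-1}e^{-U(x)}dx,\qquad x\in\R^d,
\]
whose normalization is unknown. One runs a diffusion with invariant measure $\pi$ and uses the time average of $f$. A much studied family of such diffusions is
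\begin{equation}\label{Eq:SDE}
dX^\epsilon_t=\Big[-\nabla U(X^\epsilon_t)+\frac1\epsilon C(X^\epsilon_t)\Big]dt+\sqrt2\,dW_t,
\qquad \dv C=0,\quad C\cdot\nabla U=0 .
\end{equation}
The usual example is $C=S\nabla U$ with a constant antisymmetric matrix $S$. The quality of the estimator is measured by the asymptotic variance of the stationary process,
\[
\sigma_f^2(\epsilon)=\lim_{t\to\infty}\frac1t\Var\Big(\int_0^tf(X^\epsilon_s)\,ds\Big).
\]

Compared with $C=0$, the drift does not decrease the spectral gap \cite{HHS05} and does not increase the asymptotic variance \cite{HNW,RS1}. Rey-Bellet and Spiliopoulos \cite{RS2} described the limit $\epsilon\to0$ on a compact manifold. If the fast motion is ergodic on the components of the level sets, possibly after a tangential noise is added, then $\sigma_f^2(\epsilon)$ converges to the asymptotic variance $\sigma_f^2(0)$ of a one-dimensional diffusion $Y$ on the graph of these components. Operator formulas for the large drift limit are given in \cite{DLP,HNW}, and \cite{SW} characterizes the drifts for which the relaxation time of averages tends to zero. These results identify the limit but do not estimate its size.

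For convex $U$, the obstacle to reversible sampling is ill-conditioning. Let $\Sigma$ be the covariance matrix of $\pi$ and let $q_1\geq\dots\geq q_d$ be the eigenvalues of $\Sigma^{-1}$. By the recent resolution of the Kannan--Lov\'asz--Simonovits conjecture, see \cite{BKL}, the reversible spectral gap is of the order of the smallest eigenvalue $q_d$. By comparison, the gap of $Y$ is at least of that order. Much more is known for Gaussian targets. The best linear drift raises the spectral gap from $q_d$ to the arithmetic mean $\tr(\Sigma^{-1})/d$, see \cite{HHS93,LNP}. Variances are computed in \cite{DLP}, and the effect of a tangential noise is quantified in \cite{LPV}. These computations rely on $U$ being quadratic, and the authors of \cite{LNP} present theirs as a first step towards nonlinear drifts.

The goal of this paper is to find out how fast the graph diffusion must be when $U$ is convex and only $\Sigma$ is given. In particular, does the large drift limit always replace the smallest eigenvalue by the average one? As far as we know, this question has not been considered.

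We determine the worst case for every $\Sigma$ and every $d\geq2$, up to a universal factor. The potentials are assumed smooth with Hessian bounded above and below, but the estimates do not depend on these bounds. The Gaussian rate turns out to be valid for observables whose normalized square has bounded entropy. It is not valid for all observables. Level sets that are reached with probability $e^{-m}$ can be wider than the typical ones, and the gains in the different directions, measured in standard deviations, can add up to a quantity of order $m$ but not more. Distributing this amount in the worst way produces the cube roots in the formula of the abstract.

Several earlier ideas enter the proof. The estimate on level sets adapts the orthant argument of Bobkov and Nazarov \cite{BN} for unconditional log-concave measures. We apply it to the epigraph of $U$ after Steiner symmetrization. The concavity properties of the volume of sublevel sets that we use are those behind the concentration of $U$ under $\pi$, see \cite{FMW}. When $U$ is radial, $Y$ is the radial part of the reversible diffusion, whose gap was estimated in \cite{Bobkov,BJM}. In that case $\Sigma$ is a multiple of the identity and the question of conditioning does not arise. We do not use \cite{BKL}.

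Section \ref{S:Main} contains the assumptions and the main results. Section \ref{S:Averaging} treats the limit $\epsilon\to0$ on $\R^d$ and rewrites the graph diffusion in a convenient coordinate. The geometric estimate is proved in Section \ref{S:Geometry} and the upper bound on the variance in Section \ref{S:Upper}. In Section \ref{S:Examples} we construct potentials that attain the bound.

\section{Statement of the problem and main results}\label{S:Main}

We work at unit temperature, to which the general case reduces by rescaling $U$ and time. The letter $K$ denotes universal constants, which may change from line to line.

\begin{condition}\label{C:U}
We have $d\geq2$, $U\in\mathcal C^\infty(\R^d)$, and $c_-I\leq\nabla^2U\leq c_+I$ for some $0<c_-\leq c_+<\infty$.
\end{condition}

We write $\mathcal U(\Sigma)$ for the set of all such potentials, with arbitrary $c_\pm$, for which $\pi$ has covariance matrix $\Sigma$. As in \cite{RS2}, we allow a noise in the fast motion. Thus $X^\epsilon$ is the diffusion with generator
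\[
\mathcal L_\epsilon u=\Delta u-\nabla U\cdot\nabla u+\frac1\epsilon\Big[C\cdot\nabla u+\frac12\dv(\sigma\sigma^T\nabla u)\Big],
\]
and $\sigma=0$ gives \eqref{Eq:SDE}.

\begin{condition}\label{C:Tangent}
The vector field $C$ and the matrix field $\sigma$ are smooth, and $\dv C=0$, $C\cdot\nabla U=0$, $\sigma^T\nabla U=0$.
\end{condition}

\begin{condition}\label{C:Span}
Wherever $\nabla U(x)\neq0$, the vector $C(x)$ and the columns of $\sigma(x)$ span $\nabla U(x)^\perp$.
\end{condition}

For $d=2$ both conditions hold with $\sigma=0$ and $C=S\nabla U$, $S\neq0$. For $d\geq3$ one can take the vectors $\partial_iU\,e_j-\partial_jU\,e_i$ as the columns of $\sigma$.

Normalize $\min U=0$. The level sets are connected, so the graph $\Gamma$ of \cite{RS2} is the half-line $[0,\infty)$. With $ds$ denoting surface measure, put
\[
B_z=\{U\leq z\},\qquad V(z)=|B_z|,\qquad T(z)=V'(z)=\oint_{\partial B_z}\frac{ds}{|\nabla U|},\qquad M(z)=\oint_{\partial B_z}|\nabla U|\,ds .
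\]
The graph diffusion $Y$ has generator $\mathcal L^Yg=e^zT^{-1}(e^{-z}Mg')'$. It is reversible with respect to the law of $U$ under $\pi$, and its Dirichlet form is
\[
\mathcal E(g)=\frac1Z\int_0^\infty g'(z)^2M(z)e^{-z}dz=\int|\nabla(g(U))|^2d\pi .
\]
The asymptotic variance for $Y$ of the level set average of $f$, and the spectral gap of $Y$, are
\begin{equation}\label{Eq:Variational}
\sigma_f^2(0)=2\sup_g\frac{\Cov_\pi(f,g(U))^2}{\mathcal E(g)},\qquad
\lambda_\Gamma(U)=\inf_g\frac{\mathcal E(g)}{\Var_\pi(g(U))},
\end{equation}
where $g(U)\in H^1(\pi)$ is not constant. We use these standard formulas as definitions. The following version on $\R^d$ of the limit theorem of \cite{RS2} connects them with the sampler.

\begin{proposition}\label{P:Averaging}
Under Conditions \ref{C:U} and \ref{C:Tangent}, $\sigma_f^2(\epsilon)\geq\sigma_f^2(0)$ for all $\epsilon>0$ and $f\in L^2(\pi)$. If Condition \ref{C:Span} also holds, then $\sigma_f^2(\epsilon)\to\sigma_f^2(0)$ as $\epsilon\to0$, uniformly on the unit ball of $L^2(\pi)$.
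\end{proposition}

For integers $1\leq m\leq d$ and for $h\in[3,\infty]$, define
\begin{equation}\label{Eq:Lambda}
\Lambda_m=\frac1d\Big[\frac1m\Big(\sum_{i\leq m}q_i^{1/3}\Big)^3+m\sum_{i>m}q_i\Big],
\qquad
\Lambda(h)=\min_{1\leq m\leq\min(h,d)}\Lambda_m .
\end{equation}
Note that $\Lambda_1=\tr(\Sigma^{-1})/d$. We classify observables by entropy and set
\[
\mathcal F_h=\Big\{f:\ \int f^2d\pi=1,\quad\int f^2\log f^2\,d\pi\leq h\Big\}.
\]
For example, $\mathcal F_h$ contains the normalized indicator of every event of probability at least $e^{-h}$, and $\mathcal F_\infty$ is the unit sphere of $L^2(\pi)$. Our main result is the following.

\begin{theorem}\label{T:Main}
There is a universal constant $K$ such that the following hold for every $d\geq2$, every positive definite $d\times d$ matrix $\Sigma$ and every $h\in[3,\infty]$.
\begin{enumerate}
\item For all $U\in\mathcal U(\Sigma)$ and $f\in\mathcal F_h$ we have $\sigma_f^2(0)\leq K/\Lambda(h)$.
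\item There are $U\in\mathcal U(\Sigma)$ and $f\in\mathcal F_h$ such that $\sigma_f^2(0)\geq1/(K\Lambda(h))$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{C:Main}
There is a universal constant $K$ such that the following hold for every $d\geq2$ and every positive definite $\Sigma$.
\begin{enumerate}
\item The spectral gap of the graph diffusion satisfies
\[
K^{-1}\min_{1\leq m\leq d}\Lambda_m\leq\inf_{U\in\mathcal U(\Sigma)}\lambda_\Gamma(U)\leq K\min_{1\leq m\leq d}\Lambda_m .
\]
\item If $U\in\mathcal U(\Sigma)$ and $\int f^2d\pi=1$, then
\[
\sigma_f^2(0)\leq\frac{Kd}{\tr(\Sigma^{-1})}\Big(1+\int f^2\log f^2\,d\pi\Big).
\]
\item If $U\in\mathcal U(\Sigma)$, then $\lambda_\Gamma(U)\geq K^{-1}\big(\frac1d\sum_iq_i^{\alpha}\big)^{1/\alpha}$ for $\alpha=1/2$.
\end{enumerate}
For any $\alpha>1/2$, there is no constant independent of $d$ and $\Sigma$ for which (3) holds.
\end{corollary}

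\begin{remark}\label{R:Stiff}
For a Gaussian target, $\mathcal L^Yg=2\Lambda_1\big(zg''+(d/2-z)g'\big)$ is a Laguerre operator and $\lambda_\Gamma=2\Lambda_1$. To compare this with the worst case, take $k$ stiff directions: let $q_1=\dots=q_k=1$ and let the other eigenvalues tend to zero. Then $\Lambda_m\to mk/d$ for $m\leq k$ and $\Lambda_m\to k^3/(md)$ for $m\geq k$. The worst gap is therefore of order
\[
\min\Big(\frac kd,\frac{k^3}{d^2}\Big).
\]
The Gaussian order $k/d$ is correct exactly when $k$ is at least of order $\sqrt d$. For $k=1$ it is too large by a factor of order $d$. The reversible gap tends to zero for every $k<d$.
\end{remark}

\begin{remark}
By Proposition \ref{P:Averaging}, the lower bound in Theorem \ref{T:Main} holds for $\sigma_f^2(\epsilon)$ under Condition \ref{C:Tangent} alone. In particular it holds for every $S\nabla U$ and every $\epsilon$. It does not cover drifts that cross the level sets. The upper bound passes to the sampler under Condition \ref{C:Span}, for $\epsilon$ below a threshold depending on $U$, $C$ and $\sigma$. We do not estimate this threshold.
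\end{remark}

\section{The averaged problem}\label{S:Averaging}

We begin with the limit $\epsilon\to0$. The argument is the Hilbert space projection argument of \cite{DLP,HNW}, and we include it because our state space is not compact and $\sigma$ may be nonzero.

\begin{proof}[Proof of Proposition \ref{P:Averaging}]
Since $\mathcal L_\epsilon U=\Delta U-|\nabla U|^2\leq dc_+$, the process does not explode. The measure $\pi$ is invariant, and the adjoint process has $-C$ in place of $C$. Let $\chi_N=\chi(U/N)$, where $\chi$ is a smooth cutoff equal to one near zero. As $|\nabla U|^2\leq2c_+U$, we have $\nabla\chi_N\to0$ uniformly.

Let $u$ be in the domain of the generator in $L^2(\pi)$. By elliptic regularity $u\in H^2_{\rm loc}$. Integrate $-\mathcal L_\epsilon u$ against $\chi_N^2u\,d\pi$ and use $C\cdot\nabla\chi_N=0$ and $\sigma^T\nabla\chi_N=0$. Letting $N\to\infty$, we find $u\in H^1(\pi)$ and
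\begin{equation}\label{Eq:Energy}
-\int u\,\mathcal L_\epsilon u\,d\pi=\int|\nabla u|^2d\pi+\frac1{2\epsilon}\int|\sigma^T\nabla u|^2d\pi .
\end{equation}
The measure $\pi$ satisfies a Poincar\'e inequality with constant $1/c_-$, so the semigroup decays exponentially on centered functions. Assume $\bar f=0$. Then $-\mathcal L_\epsilon\Phi^\epsilon=f$ has a centered solution,
\[
\sigma_f^2(\epsilon)=2\int f\Phi^\epsilon d\pi,
\]
and the right side of \eqref{Eq:Energy} for $u=\Phi^\epsilon$ is at most $\|f\|_2^2/c_-$.

Give the centered functions in $H^1(\pi)$ the norm $\|\nabla u\|_2$, and let $\mathcal H$ be the closed subspace of functions of $U$. For $w\in\mathcal H$, test the equation against $\chi_Nw$. The terms of order $1/\epsilon$ vanish, and in the limit
\[
\int\nabla\Phi^\epsilon\cdot\nabla w\,d\pi=\int fw\,d\pi .
\]
Hence the orthogonal projection $\Phi^0$ of $\Phi^\epsilon$ on $\mathcal H$ does not depend on $\epsilon$, and \eqref{Eq:Variational} gives $\sigma_f^2(0)=2\|\nabla\Phi^0\|_2^2=2\int f\Phi^0d\pi$. By \eqref{Eq:Energy}, $\sigma_f^2(\epsilon)\geq2\|\nabla\Phi^\epsilon\|_2^2\geq\sigma_f^2(0)$.

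Now let $\epsilon\to0$, allowing $f$ to vary in the unit ball, and let $\Psi$ be a weak limit point of $\Phi^\epsilon-\Phi^0$. Then $\Psi\perp\mathcal H$. From \eqref{Eq:Energy} we get $\sigma^T\nabla\Psi=0$. Multiplying the equation by $\epsilon$, we then get $C\cdot\nabla\Psi=0$. Under Condition \ref{C:Span} all tangential derivatives of $\Psi$ vanish. The level sets are connected, so $\Psi\in\mathcal H$ and thus $\Psi=0$. For uniformly convex $U$ the embedding $H^1(\pi)\subset L^2(\pi)$ is compact. Therefore $\|\Phi^\epsilon-\Phi^0\|_2\to0$, which proves the uniform convergence.
\end{proof}

Next we change the coordinate on the graph. The function
\[
p(z)=Z^{-1}e^{-z}V(z)
\]
is a smooth probability density on $(0,\infty)$ with $p(0+)=0$. By the Brunn--Minkowski inequality $V^{1/d}$ is concave, so $p$ is log-concave. Let $p_*=p(z_*)$ be its maximum, and set
\[
v=\log V(z)\in\R,\qquad v_*=\log V(z_*),\qquad\psi=\log(p_*/p)\geq0 .
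\]
From now on we regard $\psi$ and the test functions $g$ as functions of $v$, and primes on them denote derivatives in $v$. Since $dv=(T/V)\,dz$, the invariant measure and the Dirichlet form of $Y$ become
\begin{equation}\label{Eq:Form}
\mu(dv)=p_*e^{-\psi(v)}dv,\qquad\mathcal E(g)=\int g'^2D\,d\mu,\qquad D=\frac{MT}{V^2}.
\end{equation}
We have $\psi=z-v+{\rm const}$, and $z$ is an increasing convex function of $e^{v/d}$. This gives $d^2z/dv^2\geq d^{-1}dz/dv$, that is,
\begin{equation}\label{Eq:Curvature}
1+\psi'=\frac VT>0,\qquad\psi''\geq\frac{1+\psi'}d .
\end{equation}

\begin{remark}
A pointwise assumption on the Hessian is easy to use here. By the divergence theorem $M=\int_{B_z}\Delta U\,dx\geq V\inf\Delta U$, so \eqref{Eq:Curvature} gives $D\geq\inf\Delta U/(d\psi'')$. The Brascamp--Lieb inequality $\Var_\mu(g)\leq\int g'^2/\psi''\,d\mu$ of \cite{BL} then yields $\lambda_\Gamma\geq d^{-1}\inf\Delta U$. The covariance gives no lower bound on $\inf\Delta U$, so Theorem \ref{T:Main} needs a different argument.
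\end{remark}

We shall measure the rarity of a level by $\tau$ and the size of the tail of $\mu$ by $R$, where
\[
\tau(v)=\begin{cases}1+\psi(v),&v>v_*,\\ \min(1+\psi(v),d),&v\leq v_*,\end{cases}
\qquad
R(v)=\begin{cases}e^{\psi(v)}\int_v^\infty e^{-\psi},&v>v_*,\\[2pt] e^{\psi(v)}\int_{-\infty}^ve^{-\psi},&v\leq v_*.\end{cases}
\]

\begin{lemma}\label{L:Tail}
For all $v$ we have $R^2\leq72\min(d/\tau,\,d^2/\tau^2)$.
\end{lemma}

\begin{proof}
Let $w=\psi'$. The function $d\,(w-\log(1+w))$ vanishes at $v_*$. By \eqref{Eq:Curvature}, its derivative $d\,w\psi''/(1+w)$ has the sign of $w$ and modulus at least $|w|$. Therefore
\[
\psi\leq d\,(w-\log(1+w)).
\]
The right side is at most $dw^2$ for $w\geq-1/2$, and at most $dw$ for $w\geq0$. Consequently
\begin{equation}\label{Eq:Slope}
w^2\geq\frac{\min(\psi,d)}{4d}\ \text{ for all }v,\qquad
w^2\geq\max\Big(\frac\psi d,\frac{\psi^2}{d^2}\Big)\ \text{ for }v>v_* .
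\end{equation}
Convexity of $\psi$ gives $R\leq1/|w|$. Where $\psi\geq1$ we have $1+\psi\leq2\psi$, and the claim follows from \eqref{Eq:Slope}.

On each side of $v_*$, the set $\{\psi\leq1\}$ has length at most $\int_0^12\sqrt{d/t}\,dt=4\sqrt d$, and $R\leq2\sqrt d$ at its endpoint. So $R\leq6\sqrt d$ on this set. Since $\tau\leq2\leq d$ there, the proof is complete.
\end{proof}

\section{Geometry of the level sets}\label{S:Geometry}

In this section we bound $D$ from below. Choose orthonormal coordinates in which $\Sigma^{-1}={\rm diag}(q_1,\dots,q_d)$, and let $P_i$ be the orthogonal projection on $e_i^\perp$. The quantity
\[
\ell_i(z)=\sqrt{q_i}\,\frac{|B_z|}{|P_iB_z|}
\]
is the mean length of the chords of $B_z$ in direction $e_i$, in units of the standard deviation of $x_i$. If $\nu$ is the unit normal of $\partial B_z$, then $\oint|\nu_i|\,ds=2|P_iB_z|$. By the Cauchy--Schwarz inequality,
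\[
MT=\sum_i\oint\nu_i^2|\nabla U|\,ds\oint\frac{ds}{|\nabla U|}\geq4\sum_i|P_iB_z|^2,
\]
and so
\begin{equation}\label{Eq:DChords}
D\geq4\sum_{i=1}^d\frac{q_i}{\ell_i^2}.
\end{equation}

The next proposition says that the chords cannot be long in many directions at once. It is important that it involves $\psi=\log(p_*/p)$ and not $\log(1/p)$, which would cost a factor depending on $d$.

\begin{proposition}\label{P:Chords}
For every $z>0$ and every nonempty $J\subset\{1,\dots,d\}$,
\begin{equation}\label{Eq:Chords1}
\sum_{i\in J}\ell_i(z)\leq32\Big(|J|+\log\frac{p_*}{p(z)}\Big).
\end{equation}
Moreover, for $z\leq z_*$,
\begin{equation}\label{Eq:Chords2}
\sum_{i=1}^d\ell_i(z)\leq64d .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: symmetrization.} Rescale the coordinates so that each has variance one. This changes neither $p$ nor the $\ell_i$, and now $\ell_i=|B_z|/|P_iB_z|$. On the convex set $\Omega=\{(x,z):x\in B_z\}$ consider the probability measure $Z^{-1}e^{-z}dx\,dz$. Its marginals are $\pi$ and $p$.

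Apply to $\Omega$ the Steiner symmetrization in direction $e_i$, which centers every chord parallel to $e_i$ on the hyperplane $\{x_i=0\}$. The new set is convex, and its slices $B_z$ are still nested and have the same volumes. The law of $(x_j)_{j\neq i}$ is unchanged. The new variance of $x_i$ is the mean of its old conditional variance given the other variables, so it has not increased.

No projection $|P_jB_z|$ increases either. This is clear for $j=i$. For $j\neq i$, fix all coordinates except $x_i$ and $x_j$ and consider the resulting planar section of $B_z$. After symmetrization, its projection on the $x_i$-axis has the length of its longest chord parallel to $e_i$. Before symmetrization, the projection was at least that long. Now integrate over the fixed coordinates.

Each symmetrization preserves the reflection symmetries already obtained. After $d$ of them, the ratios $\ell_i=|B_z|/|P_iB_z|$ have not decreased and $p$ is unchanged. We may thus assume that every $B_z$ is invariant under all coordinate reflections and that $\E x_i^2\leq1$. In particular $P_iB_z=B_z\cap e_i^\perp$, and this is the largest section of $B_z$ orthogonal to $e_i$. It follows that $\int p/\ell_i\,dz$ is the maximum of the density of $x_i$. A density bounded by $L$ has variance at least $1/(12L^2)$, so
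\begin{equation}\label{Eq:Central}
\int_0^\infty\frac{p(z)}{\ell_i(z)}\,dz\geq\frac1{\sqrt{12}}\geq\frac14 .
\end{equation}

\emph{Step 2: orthant probabilities.} For $y\in\R^J$ and $z>0$ let
\[
u(y,z)=2^{|J|}Z^{-1}e^{-z}\,\big|B_z\cap\{x_i\geq y_i\text{ for all }i\in J\}\big| .
\]
Marginals of log-concave functions are log-concave by Pr\'ekopa's theorem, so $u$ is log-concave in $(y,z)$. By symmetry, for every $\zeta>0$,
\[
u(0,\zeta)=p(\zeta),\qquad\partial_{y_i}\log u(0,\zeta)=-\frac2{\ell_i(\zeta)} .
\]
The concave function $\log u$ is finite near $(0,\zeta)$ and has all its partial derivatives there. It therefore lies below its tangent plane, and since $p(\zeta)\leq p_*$,
\[
\log u(y,z)\leq\log p_*+\frac{p'(\zeta)}{p(\zeta)}(z-\zeta)-2\sum_{i\in J}\frac{y_i}{\ell_i(\zeta)} .
\]
Integrate against $p(\zeta)d\zeta$, using $\int p'=0$, $\int\zeta p'(\zeta)d\zeta=-1$ and \eqref{Eq:Central}. If $\xi$ is uniformly distributed on $B_z$, we obtain for $y\in[0,\infty)^J$
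\begin{equation}\label{Eq:Orthant}
\mathbb P\big(|\xi_i|\geq y_i\text{ for all }i\in J\big)=\frac{u(y,z)}{p(z)}\leq\frac{ep_*}{p(z)}\exp\Big(-\frac12\sum_{i\in J}y_i\Big).
\end{equation}

\emph{Step 3: proof of \eqref{Eq:Chords1}.} The measure $\gamma=\delta_0+\frac14e^{y/4}dy$ on $[0,\infty)$ satisfies $\gamma([0,t])=e^{t/4}$ and $\int e^{-y/2}d\gamma=2$. Integrating \eqref{Eq:Orthant} against $\gamma^{\otimes J}$ gives
\[
\E\exp\Big(\frac14\sum_{i\in J}|\xi_i|\Big)\leq2^{|J|}\frac{ep_*}{p(z)} .
\]
By Jensen's inequality, $\sum_{i\in J}\E|\xi_i|\leq8\big(|J|+\log(p_*/p(z))\big)$. The density of $|\xi_i|$ is bounded by $2/\ell_i(z)$, so $\ell_i(z)\leq4\E|\xi_i|$. This proves \eqref{Eq:Chords1}.

\emph{Step 4: proof of \eqref{Eq:Chords2}.} By \eqref{Eq:Chords1}, $\ell_i(z_*)\leq32$ for each $i$. By the Brunn--Minkowski inequality, the function
\[
y\mapsto\big|B_{z_*}\cap\{x_i\geq y_i\text{ for all }i\leq d\}\big|^{1/d}
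\]
is concave on the set where the intersection is nonempty. Its logarithmic derivatives at $0$ are $-2/(d\,\ell_i(z_*))$. If $y\in B_{z_*}$ has nonnegative coordinates, the tangent plane at $0$ is nonnegative at $y$, so $\sum_i2y_i/\ell_i(z_*)\leq d$. Hence $\sum_i|x_i|\leq16d$ on $B_{z_*}$. For $z\leq z_*$ we have $B_z\subset B_{z_*}$, and therefore $\sum_i\ell_i(z)\leq4\sum_i\E|\xi_i|\leq64d$.
\end{proof}

To combine this with \eqref{Eq:DChords}, define for $t\geq1$
\begin{equation}\label{Eq:G}
G(t)=\min\Big\{\sum_{i=1}^d\frac{q_i}{s_i^2}:\ s_i\geq1,\ \ \sum_{i=1}^d(s_i-1)\leq t\Big\}.
\end{equation}
At a given level, take $s_i=\max(1,\ell_i/64)$. Applying \eqref{Eq:Chords1} to $J=\{i:\ell_i>64\}$, if this set is not empty, gives $\sum_i(s_i-1)\leq\psi$. For $v\leq v_*$, \eqref{Eq:Chords2} also gives $\sum_i(s_i-1)\leq d$. Thus $s$ is admissible for $G(\tau)$. Since $\ell_i\leq64s_i$, we conclude that
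\begin{equation}\label{Eq:DG}
D(v)\geq2^{-10}\,G(\tau(v))\qquad\text{for all }v .
\end{equation}

\section{Upper bound for the limiting variance}\label{S:Upper}

We first evaluate $G$. The computation is an elementary analogue of Holmstedt's formula in interpolation theory \cite{Holmstedt}.

\begin{lemma}\label{L:G}
The function $t^2G(t)$ is nondecreasing, and for integers $1\leq m\leq d$,
\begin{equation}\label{Eq:GLambda}
mG(m)\leq d\Lambda_m\leq8mG(m).
\end{equation}
Consequently,
\begin{equation}\label{Eq:tG}
tG(t)\geq\frac{d\Lambda(h)}{16}\min\Big(1,\frac ht\Big)\qquad\text{for }1\leq t\leq d .
\end{equation}
\end{lemma}

\begin{proof}
Let $t\leq t'$ and let $s'$ be admissible for $G(t')$. Then $s_i=1+(t/t')(s_i'-1)$ is admissible for $G(t)$, and $s_i\geq(t/t')s_i'$. This proves the monotonicity.

The choice
\begin{equation}\label{Eq:OptimalS}
s_i=1+\frac{m\,q_i^{1/3}}{\sum_{j\leq m}q_j^{1/3}}\quad(i\leq m),\qquad s_i=1\quad(i>m)
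\end{equation}
is admissible for $G(m)$ and satisfies
\begin{equation}\label{Eq:OptimalValue}
m\sum_i\frac{q_i}{s_i^2}\leq d\Lambda_m .
\end{equation}
This gives the first inequality in \eqref{Eq:GLambda}. Conversely, let $s$ be admissible for $G(m)$. Then $\sum_{i\leq m}s_i\leq2m$, and H\"older's inequality gives
\[
\Big(\sum_{i\leq m}q_i^{1/3}\Big)^3\leq4m^2\sum_i\frac{q_i}{s_i^2}.
\]
Also, at most $m$ of the $s_i$ exceed $2$. As the $q_i$ are nonincreasing, $\sum_{i>m}q_i\leq4\sum_iq_i/s_i^2$. These two estimates give the second inequality.

If $t\leq\min(h,d)$, put $m=\lfloor t\rfloor$. Then $tG(t)\geq(m/t)\,mG(m)\geq d\Lambda(h)/16$. If $h<t\leq d$, use $tG(t)\geq(h/t)\,hG(h)$. This proves \eqref{Eq:tG}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:Main}(1)]
Let $\omega=1+\psi/h$, with $\omega=1$ if $h=\infty$, and let $\bar\tau=\min(\tau,d)$. We combine Lemma \ref{L:Tail} with \eqref{Eq:DG}, using $\tau^2G(\tau)\geq d^2G(d)$ when $\tau>d$, and then apply \eqref{Eq:tG}:
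\begin{equation}\label{Eq:Pointwise}
\frac{R^2}D\leq\frac{Kd}{\bar\tau G(\bar\tau)}\leq\frac K{\Lambda(h)}\max\Big(1,\frac{\bar\tau}h\Big)\leq\frac{K\omega}{\Lambda(h)} .
\end{equation}

Let $g$ be a test function in \eqref{Eq:Variational}. It is locally absolutely continuous in $v$, and we may assume $g(v_*)=0$. We use the classical proof of Hardy's inequality. Since $\omega$ is nondecreasing on $[v_*,\infty)$, we have $\int_v^\infty\omega^{-1}e^{-\psi}\leq(R\,\omega^{-1}e^{-\psi})(v)$ for $v>v_*$. The corresponding bound holds to the left of $v_*$. Writing $g(v)^2=2\int_{v_*}^vgg'$ and using Fubini's theorem, we get
\[
\int\frac{g^2}\omega\,d\mu\leq2\int|gg'|\frac R\omega\,d\mu .
\]
For bounded $g$, the Cauchy--Schwarz inequality, \eqref{Eq:Pointwise} and \eqref{Eq:Form} now give
\begin{equation}\label{Eq:Hardy}
\int\frac{g^2}\omega\,d\mu\leq4\int g'^2\frac{R^2}\omega\,d\mu\leq\frac K{\Lambda(h)}\mathcal E(g).
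\end{equation}
Truncation extends \eqref{Eq:Hardy} to all $g$.

We regard $\omega$ and $\psi$ also as functions on $\R^d$, through $v=\log V(U(x))$. Then
\[
\Cov_\pi(f,g)^2\leq\int(f-\bar f)^2\omega\,d\pi\int\frac{g^2}\omega\,d\mu ,
\]
and it remains to bound the first factor for $f\in\mathcal F_h$. For $h=\infty$ it is at most one. Let $h<\infty$. By convexity $\psi(v_*+t/2)\leq\psi(v_*+t)/2$, so $\int e^{-\psi/2}dv\leq2\int e^{-\psi}dv$. Equivalently, $\int e^{\psi/2}d\mu\leq2$. The entropy inequality gives
\[
\frac12\int f^2\psi\,d\pi\leq\int f^2\log f^2\,d\pi+\log\int e^{\psi/2}d\mu\leq h+\log2 .
\]
Hence $\int f^2\omega\,d\pi\leq4$, and the same holds for the constant function $1\in\mathcal F_h$. Since $\bar f^2\leq1$, we get $\int(f-\bar f)^2\omega\,d\pi\leq16$. Together with \eqref{Eq:Hardy} and \eqref{Eq:Variational}, this gives $\sigma_f^2(0)\leq K/\Lambda(h)$.
\end{proof}

\section{Potentials with the largest limiting variance}\label{S:Examples}

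We now show that the widening allowed by Proposition \ref{P:Chords} does occur. The potential below confines its first $m$ coordinates to a scale of order one at typical energies. At energies of order $\sqrt{md}$ above the typical ones, the $i$-th coordinate is released up to the scale $s_i$.

\begin{proposition}\label{P:Example}
Let $m$ be an integer with $1\leq m\leq d/101$. Let $s_1,\dots,s_m\geq1$ satisfy $\sum_{i\leq m}s_i\leq2m$, and let $s_i=1$ for $i>m$. There are a potential $U$ satisfying Condition \ref{C:U}, even in each coordinate, and an observable $f=g(U)\in\mathcal F_{51m}$, with $g$ bounded and Lipschitz, such that for all $i$
\[
\Var_\pi(x_i)\leq5,\qquad\Var_\pi(f)\geq\frac19,\qquad\int(\partial_if)^2d\pi\leq\frac{Km}{d\,s_i^2}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: a nonsmooth potential.} Put
\[
n=d-m,\qquad\eta=\sqrt{m/n}\leq\frac1{10},\qquad b=1-5\eta\geq\frac12 .
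\]
Let $\phi(t)=-4\log(1-t^2)$ for $|t|<1$ and $\phi(t)=+\infty$ otherwise. Define
\[
a(x)=\sum_{i\leq m}|x_i|,\qquad r(x)=\sum_{i>m}|x_i|,\qquad H(x)=\sum_{i\leq m}\phi(x_i/s_i),
\]
and consider the convex function
\[
U_0=r+H+\max\{a,\ \eta(r-n)\}.
\]
On the open set where $U_0$ is finite we have $a<2m$. Introduce the probability measures
\[
\pi_0\propto e^{-U_0},\qquad\pi_1\propto e^{-bU_0},\qquad\rho_0\propto e^{-r-H-a},\qquad\rho_1\propto e^{-b(1+\eta)r-bH}.
\]
The last two are product measures.

The density $d\pi_0/d\rho_0$ is proportional to $\exp(-(\eta(r-n)-a)_+)$. This function is at most one and equals one on $\{r\leq n\}$. Under $\rho_0$, $r$ has the gamma law of shape $n$, whose median is less than its mean $n$. Therefore
\begin{equation}\label{Eq:Pi0}
\pi_0(r\leq n)\geq\frac12,\qquad\pi_0\leq2\rho_0 .
\end{equation}
Each marginal of $\rho_0$ has density $e^{-|t|}$ times a nonincreasing function of $|t|$, so its second moment is at most $2$. Hence $\Var_{\pi_0}(x_i)\leq4$.

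Let $A=\{r\leq n(1+2\eta)\}$. Outside $A$ we have $\eta(r-n)>2m>a$. The density $d\pi_1/d\rho_1$ is proportional to $\exp(-b(a-\eta(r-n))_+)$, which is at most one and equals one outside $A$. Under $\rho_1$, the variable $b(1+\eta)r$ has the gamma law of shape $n$, and $b(1+\eta)(1+2\eta)\leq1-2\eta$. The Chernoff bound gives $\rho_1(A)\leq e^{-n(2\eta)^2/2}=e^{-2m}$. Therefore
\begin{equation}\label{Eq:Pi1}
\pi_1(A)\leq e^{-2m},\qquad\pi_1\leq2\rho_1 .
\end{equation}

\emph{Step 2: the observable.} Let $F=(d\pi_1/d\pi_0)^{1/2}$, which is a constant multiple of $e^{5\eta U_0/2}$. Then $\int F^2d\pi_0=1$. By the inequality between total variation distance and Hellinger affinity, and by \eqref{Eq:Pi0} and \eqref{Eq:Pi1},
\[
\Var_{\pi_0}(F)=1-\Big(\int\sqrt{d\pi_0\,d\pi_1}\Big)^2\geq\big(\pi_0(A)-\pi_1(A)\big)^2\geq\Big(\frac12-e^{-2}\Big)^2>\frac19 .
\]

For $i>m$ we have $|\partial_iU_0|\leq1+\eta$. For $i\leq m$ we have $|\partial_iU_0|\leq s_i^{-1}|\phi'(x_i/s_i)|+1_A$ almost everywhere. Since $1/2\leq b\leq1$,
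\[
\int\phi'(x_i/s_i)^2d\rho_1=\frac{\int_{-1}^164t^2(1-t^2)^{4b-2}dt}{\int_{-1}^1(1-t^2)^{4b}dt}\leq K .
\]
Moreover $e^{-2m}\leq(2m)^{-2}\leq s_i^{-2}$. By \eqref{Eq:Pi1}, we obtain for every $i$
\[
\int(\partial_iF)^2d\pi_0=\frac{25\eta^2}4\int(\partial_iU_0)^2d\pi_1\leq\frac{Km}{d\,s_i^2}.
\]

For the entropy, let $L(\theta)=\log\int e^{-\theta U_0}dx$. The function $(y,\theta)\mapsto\theta U_0(y/\theta)$ is convex, so $L(\theta)+d\log\theta$ is concave by Pr\'ekopa's theorem. Thus $L''(\theta)\leq d/\theta^2$, which is the varentropy bound in \cite{FMW}. It follows that
\[
\int F^2\log F^2\,d\pi_0=L(1)-L(b)-(1-b)L'(b)\leq\frac{(1-b)^2d}{2b^2}\leq\frac{50md}n<51m .
\]

\emph{Step 3: regularization.} Let $g_N(z)=e^{5\eta\min(z,N)/2}$. By dominated convergence, the three estimates of Step 2 remain true, with the same strict inequalities, for $g_N(U_0)/\|g_N(U_0)\|_{L^2(\pi_0)}$ when $N$ is large. Fix such an $N$.

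For integers $k\geq1$, the functions $\tilde U_k(x)=\inf_y\{U_0(y)+k|x-y|\}$ are convex and $k$-Lipschitz, and they increase to $U_0$. Since $U_0(x)\geq|x|$, also $\tilde U_k(x)\geq|x|$. Let $\chi_k$ be a radial mollifier supported in the ball of radius $k^{-2}$, and put
\[
U_k=\tilde U_k*\chi_k+|x|^2/k .
\]
Then $U_k$ satisfies Condition \ref{C:U}, is even in each coordinate, and $\tilde U_k\leq U_k\leq\tilde U_k+(1+|x|^2)/k$. Hence $e^{-U_k}\to e^{-U_0}$ pointwise and $e^{-U_k}\leq e^{-|x|}$.

The compact sets $\{\tilde U_k\leq N\}$ decrease to $\{U_0\leq N\}$. For large $k$, the sets $\{U_k\leq N\}$ therefore lie in a fixed compact subset of $\{U_0<\infty\}$. By convexity, the gradients $\nabla U_k$ are uniformly bounded on that subset and converge almost everywhere to $\nabla U_0$. The set $\{U_0=N\}$ is null. By dominated convergence, the variances of the coordinates, and the norm, variance, entropy and partial energies of $g_N(U_k)$, all computed under the Gibbs measure of $U_k$, converge to the corresponding quantities for $U_0$. We take $U=U_k$ with $k$ large and let $f$ be $g_N(U_k)$ normalized in $L^2(\pi)$.
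\end{proof}

\begin{proof}[Proof of Theorem \ref{T:Main}(2)]
Choose $m_0\leq\min(h,d)$ with $\Lambda_{m_0}=\Lambda(h)$. By Lemma \ref{L:G},
\begin{equation}\label{Eq:Compare}
\Lambda_m\leq\frac{8m_0}m\Lambda(h)\qquad\text{for }1\leq m\leq m_0 .
\end{equation}
If $f\in H^1(\pi)$ is a nonconstant function of $U$, it can serve as the test function in \eqref{Eq:Variational}, and so
\begin{equation}\label{Eq:Test}
\sigma_f^2(0)\geq\frac{2\Var_\pi(f)^2}{\int|\nabla f|^2d\pi}.
\end{equation}

Suppose first that $m_0\leq100$. Take $U=\frac12x\cdot\Sigma^{-1}x$ and $f=(U-d/2)/\sqrt{d/2}$. Then $\bar f=0$, $\int f^2d\pi=1$ and $\int|\nabla f|^2d\pi=2\Lambda_1$. By Jensen's inequality,
\[
\int f^2\log f^2\,d\pi\leq\log\int f^4d\pi=\log(3+12/d)<3 ,
\]
so $f\in\mathcal F_h$. The claim follows from \eqref{Eq:Test} and \eqref{Eq:Compare} with $m=1$.

Suppose next that $m_0\geq101$, and let $m=\lfloor m_0/101\rfloor$. Then $m\leq d/101$, $51m\leq h$ and $m_0/m\leq202$. Let $U$ and $f$ be given by Proposition \ref{P:Example} for the numbers \eqref{Eq:OptimalS}, and put $c_i^2=q_i\Var_\pi(x_i)\leq5q_i$. In the eigenbasis of $\Sigma$, compose $U$ and $f$ with the map $x\mapsto(c_1x_1,\dots,c_dx_d)$. Since $U$ is even in each coordinate, the new potential has covariance exactly $\Sigma$. The norm, variance and entropy of the observable are unchanged. By \eqref{Eq:OptimalValue} and \eqref{Eq:Compare}, its new energy is
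\[
\sum_ic_i^2\int(\partial_if)^2d\pi\leq\frac{Km}d\sum_i\frac{q_i}{s_i^2}\leq K\Lambda_m\leq K\Lambda(h).
\]
We conclude by \eqref{Eq:Test}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:Main}]
By \eqref{Eq:Variational}, $\sup_{f\in\mathcal F_\infty}\sigma_f^2(0)=2/\lambda_\Gamma(U)$. So (1) is Theorem \ref{T:Main} with $h=\infty$.

From \eqref{Eq:Lambda} we have $\Lambda_m\geq\Lambda_1/m$, and hence $\Lambda(h)\geq\Lambda_1/h$. Taking $h=3+\int f^2\log f^2d\pi$ gives (2).

For (3), we use
\[
\Big(\sum_{i\leq m}q_i^{1/3}\Big)^3\geq\Big(\sum_{i\leq m}q_i^{1/2}\Big)^2,\qquad
\sum_{i>m}q_i\geq\frac1d\Big(\sum_{i>m}q_i^{1/2}\Big)^2 .
\]
These give $\Lambda_m\geq\frac12\big(\frac1d\sum_iq_i^{1/2}\big)^2$ for every $m$, and (3) follows from (1).

Finally, let $q_1=1$ and let $q_2,\dots,q_d$ tend to zero. Then $\Lambda_d\to d^{-2}$, while the power mean of order $\alpha$ tends to $d^{-1/\alpha}$. By (1), the inequality in (3) cannot hold uniformly in $d$ when $\alpha>1/2$.
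\end{proof}

\end{document}
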